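# Evaluating the Best Attainable Prediction Rule in Semi-Supervised Settings: Sharp Rates under Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimated accuracy of a prediction rule is hard to act on without knowing how accurate any rule based on the same covariates could be. When labels are sampled uniformly at random, this benchmark, the Bayes misclassification rate, has no distribution-free rate of estimation, and under smoothness assumptions it suffers from the curse of dimensionality. We show that in the semi-supervised setting, stratified sampling moves both difficulties from the labeled to the unlabeled data. Our procedure has two steps. The first draws clusters of geometrically increasing sizes from fine strata. The second combines thresholded estimates of the Bayes rule in a telescoping sum. With $n$ labels and a large enough cohort, the error is of order $(\log n\log\log n/n)^{1/2}$ for every distribution. Collecting the labels in a few waves improves this to $(\log n/n)^{1/2}$. Each rate is optimal in its class of designs. For a cohort of size $N$, we determine the minimax rate up to constants over the whole range $n\le N$, in every dimension and for every order of smoothness.

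## 1 Introduction

In electronic health record studies, covariates are recorded for a large cohort, while each outcome must be established by chart review. Gronsbell, Liu, Tian and Cai (2020) studied how to evaluate a possibly misspecified regression model in this semi-supervised (SS) setting when the charts are chosen by stratified sampling. They obtained root-$n$ estimators of its Brier score and overall misclassification rate (OMR). They avoided nonparametric smoothing because of the curse of dimensionality, and they identified the comparison of competing models as an important next problem.

The most informative comparison is with the best of all rules. If the working model nearly attains the Bayes OMR, then only new covariates can improve it. If it does not, a richer model is worth the effort. We ask how many labels are needed to tell which is the case.

The existing literature suggests that very many are needed. Stratification has been used in model evaluation to reduce variances by constant factors (Gronsbell et al., 2020; Fisch et al., 2024; Fogliato et al., 2024). The Bayes OMR, however, cannot be estimated from a random sample at any rate that holds for all distributions (Antos et al., 1999). It is essentially the $L_1$ norm of a regression function, and estimating such a norm is only logarithmically easier than estimating the function (Lepski et al., 1999; Han et al., 2020). Learning the Bayes rule remains subject to the curse of dimensionality even with actively chosen labels (Minsker, 2012).

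Positive results concern other targets or other kinds of data. Kong and Valiant (2018) estimate the error of the best linear predictor with fewer labels than are needed to learn it. Blum and Hu (2018) and Backurs et al. (2020) select labels from a pool to estimate the best error in certain one-dimensional classes to within $\epsilon$, at a cost polynomial in $1/\epsilon$ and free of the complexity of the class. Repeated labels of the same item have been used to estimate the Bayes OMR (Ishida et al., 2023), and rates for threshold functionals in terms of the numbers of items and of repetitions are given in arXiv:2612.48663. In nested simulation, where repetitions can be generated at will, multilevel Monte Carlo estimates such a functional with $O\{\epsilon^{-2}\log^2(1/\epsilon)\}$ draws in general, and with $O(\epsilon^{-2})$ draws under margin conditions (Giles, 2015; Giles and Goda, 2019).

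We determine the minimax rate for the Bayes OMR when each subject has one outcome and $n$ of the $N$ subjects may be labeled. Suppose that there are $p$ covariates and that the regression function has smoothness $\beta$. Put $\gamma=\beta/(2\beta+p)$. With a fixed number of strata the error is at least of order $(n\log n)^{-\gamma}$, however large the cohort. With the best design it is of order
$$
r_n+\big\{N\log(e+nN^{-2\gamma})\big\}^{-\gamma},
$$
where $r_n=(\log n\log\log n/n)^{1/2}$ if all labels are requested at once, and $r_n=(\log n/n)^{1/2}$ if they may be requested sequentially. As $N\to\infty$, the rate $r_n$ is attained with no assumption on the distribution. To our knowledge these rates are new, including for nested simulation, where they improve the general multilevel bound and match a lower bound.

Several of our tools are borrowed. Telescoping over sample sizes comes from multilevel Monte Carlo. Discarding unpromising units early appears in Chandrasekaran and Karp (2014), and unbiased random truncation in Rhee and Glynn (2015). Polynomial bias correction and moment matching go back to Lepski et al. (1999) and Cai and Low (2011), and matching under a moment constraint is used by Han et al. (2020). Lee and Valiant (2021) reduce adaptive sampling of many coins to a stopping problem for one coin. The main new ingredients are a thresholding scheme under which each stratum contributes variance at only a few levels, and an information inequality that holds over all scales at once for every stopping rule.

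Section 2 describes the data and the target. Sections 3 and 4 construct the estimators, Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Structure

The cohort consists of $N$ independent copies of $(\mathbf x,y)$, with $\mathbf x\in\mathbb R^p$ and $y\in\{0,1\}$. All covariates are observed. At most $n\le N$ outcomes may be requested, and each subject has only one outcome. We distinguish three classes of designs, all of which may be randomized.

- A *conventional* design uses a fixed finite partition of the covariate space and samples uniformly within each stratum. The allocation may depend on the stratum sizes.
- A *single-wave* design chooses the labeled set as an arbitrary function of the $N$ covariate vectors.
- A *sequential* design may also use the outcomes already obtained.

### 2.2 Problem Set-Up

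Let $m(\mathbf x)=P(y=1\mid\mathbf x)$. The smallest OMR of any rule is
$$
D^*=E\min\{m(\mathbf x),1-m(\mathbf x)\}=\tfrac12-E\,|m(\mathbf x)-\tfrac12|.
$$
For a stratification $\mathcal S=\mathcal S(\mathbf x)\in\{1,\dots,S\}$ and a known function $g$ with values in $[0,1]$, define
$$
A_{\mathcal S}(g)=E\,\big|E\{y-g(\mathbf x)\mid\mathcal S\}\big|.
$$
Then $1/2-A_{\mathcal S}(1/2)$ is the smallest OMR among rules that are constant on strata. If $g$ is a risk score and the strata are bins of that score, then $A_{\mathcal S}(g)$ is its binned calibration error. We allow $S$ to be far larger than $n$.

Throughout, $\alpha\in(0,1/4]$ is a fixed error probability and
$$
r_n=\begin{cases}(\log n\,\log\log n/n)^{1/2}&\text{for single-wave designs},\\[2pt] (\log n/n)^{1/2}&\text{for sequential designs.}\end{cases}
$$

## 3 Estimation Procedure

We first estimate $A_{\mathcal S}(g)$ for a given stratification. The first step turns the cohort into a source of replicated observations. The second spreads the labels over several degrees of replication.

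### 3.1 Step 1: Sampling clusters within strata

The first $\lfloor N/2\rfloor$ subjects serve as *anchors* and are never labeled. The others are placed, in index order, in one queue per stratum. To form a *cluster* of size $k$, take the next unused anchor $\mathbf x_0$ and reserve the next $k$ unused subjects in the queue of its stratum. Labeling a member of the cluster yields the *score* $\xi=y-g(\mathbf x)$. This is stratified random sampling with a random allocation. If a queue runs out, the procedure stops and returns zero.

With unlimited queues the clusters are independent. Given its anchor, the scores of a cluster are independent and identically distributed (i.i.d.) in $[-1,1]$ with mean
$$
\mu=E\{y-g(\mathbf x)\mid \mathcal S=\mathcal S(\mathbf x_0)\},
$$
and $A_{\mathcal S}(g)=E|\mu|$. Averaging absolute sample means over clusters of a common size $k$ has worst-case bias of order $k^{-1/2}$ and standard error of order $(k/n)^{1/2}$. That gives only the rate $n^{-1/4}$.

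### 3.2 Step 2: Telescoping thresholded signs

Fix an integer $L\ge1$. Let $a=2^T$ be the smallest power of two with $a\ge16\log(L+1)$, and put $\delta_l=2^{-l}$ and $k_l=a4^l$. Within a cluster, let $\bar\xi_l$ be the mean of the first $k_l$ scores and $\bar\xi_l'$ the mean of the next $k_l$. Define
$$
\sigma_l=\operatorname{sgn}(\bar\xi_l)\,I(|\bar\xi_l|>\delta_l),\qquad \Delta_l=(\sigma_l-\sigma_{l-1})\,\bar\xi_l' ,
$$
and note that $\sigma_0=0$. For each level $l=1,\dots,L$, form $4^{L-l}$ separate clusters of size $2k_l$. The estimator is
$$
\widehat A=\sum_{l=1}^L\frac1{4^{L-l}}\sum_{i=1}^{4^{L-l}}\Delta_{l,i},\tag{1}
$$
where $\Delta_{l,i}$ is computed from the $i$th cluster of level $l$. It uses $2aL4^L$ labels in a single wave.

The expectation of (1) telescopes to $E(\mu\sigma_L)$. Because of the threshold, $\Delta_l$ is rarely nonzero unless $|\mu|$ is comparable to $\delta_l$. Without it, strata with $\mu=0$ would contribute variance at every level.

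### 3.3 Screening in several waves

The factor $a$ in the cost can be removed by abandoning clusters that are unlikely to contribute. For each cluster of level $l$, reserve $T$ additional batches, the $j$th of size $128j4^l$. A batch *passes* if its mean score has absolute value in $[\delta_l/4,8\delta_l]$.

Label these batches in order. If batch $j$ passes, set $W_j=1$. Otherwise let $W_j$ be $0$ or $2$ with equal probabilities. Abandon the cluster as soon as some $W_j=0$. The *screened* estimator is (1) with $\Delta_l$ replaced by $W\Delta_l$, where $W=\prod_{j\le T}W_j$. If the label budget is about to be exceeded, the procedure stops and returns zero. It needs $T+1=O(\log\log\log n)$ waves.

## 4 Bias Correction for a Finite Cohort

A finite cohort limits both the fineness of the strata and the size of the clusters. We reduce the two resulting biases in turn. Here $\mathbf x\in[0,1]^p$ and $d=\lceil\beta\rceil-1$.

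**Variation within strata.** Let $q=\binom{p+d}{p}$. Choose $q$ interior points of the unit cube at which interpolation by polynomials of total degree at most $d$ is unique. By continuity, there are disjoint small cubes $B_1,\dots,B_q$ around these points and a constant $\Lambda$ with the following property. For any nodes $\mathbf x_j\in B_j$, the Lagrange polynomials $\varphi_1,\dots,\varphi_q$ exist and satisfy $\sum_j|\varphi_j|\le\Lambda$ on the unit cube.

Divide $[0,1]^p$ into $K=b^p$ congruent cells, with $b=\lceil2^{L/\beta}\rceil$. The rescaled copies of $B_1,\dots,B_q$ in the cells are the strata. A score now uses one subject from each of the $q$ strata in the cell of the anchor:
$$
\xi=\Lambda^{-1}\sum_{j=1}^q\varphi_j(\mathbf x_0)(2y_j-1).\tag{2}
$$
The interpolation nodes are the covariates of these $q$ subjects. The size of a cluster means its number of scores.

**Cluster size.** Let $L\ge5$ and $1\le J\le L$. Put $k=\lceil4^L/J\rceil$ and $U=(kJ)^{1/2}$, and define
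$$
H(t_1,\dots,t_k)=\frac2\pi\int_0^U\frac{1-\operatorname{Re}\prod_{j=1}^k(1+\mathrm iut_j/k)}{u^2}\,du .
$$
Let $L'$ be the largest integer with $k_{L'}\le k$. Keep the levels $l\le L'$ in (1), with or without screening. Replace the remaining levels by the average, over $\lceil e^J+aJ\rceil$ further clusters, of
$$
\Delta_*=H(\xi_1',\dots,\xi_k')-\sigma_{L'}\,\bar\xi'.
$$
Here $\sigma_{L'}$ uses the first $k_{L'}$ scores of the cluster, and $\xi_1',\dots,\xi_k'$ are the next $k$ scores, with mean $\bar\xi'$. Call the result $\widetilde A$ and set
$$
\widehat D=(1-\Lambda\widetilde A)/2.
$$
Increasing $J$ allows smaller clusters, and hence a smaller cohort, at the price of more labels.

## 5 Asymptotic Analysis

### 5.1 Distribution-Free Rates

The first result places no condition on the distribution. It is proved in Appendix A.

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, with the following property. Let $16\le n\le N$. For a suitable $L$ depending on $n$ and $\alpha$, the single-wave and the screened procedures of Section 3 each use at most $n$ labels and satisfy*
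$$
P\big\{|\widehat A-A_{\mathcal S}(g)|>Cr_n\big\}\le\alpha+2n^2S/N
$$
*for every distribution, every stratification with $S$ strata and every $g$.*

Refining the strata as the cohort grows gives the exact distribution-free label cost of the Bayes OMR.

**Corollary 1.** *Fix $p$ and a sufficiently large $n$. In each of the single-wave and sequential classes there are procedures, indexed by $N$, such that*
$$
\limsup_{N\to\infty}P\big(|\widehat D-D^*|>Cr_n\big)\le\alpha\quad\text{for every distribution of }(\mathbf x,y),
$$
*where $C$ depends only on $\alpha$. No procedures in that class have this property when $C$ is replaced by a sufficiently small constant $c>0$ not depending on $n$.*

**Remark 1.** The single-wave design does not depend on $g$, so the same labels serve for every loss with values in $[0,1]$, including weighted OMRs. The Bayes risk of such a loss is $E\,\Phi\{m(\mathbf x)\}$ for a concave 1-Lipschitz function $\Phi$. We may write
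$$
\Phi(t)=\phi_0+\phi_1t-\int_0^1|t-c|\,\nu(dc),
$$
where $|\phi_1|\le1$ and $\nu$ is a positive measure of mass at most one. Combine the estimators of $A_{\mathcal S}(c)$ accordingly, using $E\,y=A_{\mathcal S}(0)$. By Minkowski's inequality the root mean squared error bound in Lemma A2 at most doubles, so the single-wave upper bounds carry over. For the Brier score no logarithm is needed, since $I(y\ne y')/2$ computed from a cluster of size two is unbiased for the best Brier score based on the strata. The OMR is thus strictly harder.

### 5.2 Minimax Rates in a Finite Cohort

We now assume the following for fixed $\kappa\ge1$, $\beta>0$ and $B>0$.

**Condition 1.** The covariates have an unknown density on $[0,1]^p$ with values in $[1/\kappa,\kappa]$.

**Condition 2.** For every integer $b\ge1$, the function $m$ is within $L_2$ distance $Bb^{-\beta}$ of a function that is a polynomial of degree at most $\lceil\beta\rceil-1$ on each of the $b^p$ congruent cells of $[0,1]^p$.

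**Remark 2.** Condition 2 holds on Hölder and Sobolev balls of order $\beta$. No smoothness of the density and no margin condition are assumed.

For a class of designs, let $\mathcal R(n,N)$ be the infimum of those $\epsilon$ for which some design in the class and some estimator satisfy $P(|\widehat D-D^*|>\epsilon)\le\alpha$ under all distributions obeying Conditions 1 and 2. Recall that $\gamma=\beta/(2\beta+p)$, and put
$$
\lambda=\log(e+nN^{-2\gamma}).
$$
Our main result is proved in Appendices B to E.

**Theorem 2.** *There are positive constants $c$, $C$ and $n_0$, depending only on $(p,\beta,B,\kappa,\alpha)$, such that for all $n_0\le n\le N$, in each of the single-wave and sequential classes,*
$$
c\,\big\{r_n+(N\lambda)^{-\gamma}\big\}\;\le\;\mathcal R(n,N)\;\le\;C\,\big\{r_n+(N\lambda)^{-\gamma}\big\}.
$$
*The upper bound is attained by the estimator of Section 4. The lower bound holds even if the covariates are known to be uniformly distributed.*

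The gain requires strata that become finer with the sample size.

**Theorem 3.** *Fix a finite partition of $[0,1]^p$ into strata of positive volume. For the conventional designs based on this partition,*
$$
\mathcal R(n,N)\ge c\,(n\log n)^{-\gamma}\quad\text{for all }n_0\le n\le N,
$$
*where $c$ and $n_0$ may also depend on the partition.*

**Remark 3.** Theorem 2 has two simple regimes. If $N\ge n^{1+p/(2\beta)}$, the rate is $r_n$, which involves neither the dimension nor the smoothness. If $n\ge N^{2\gamma+\zeta}$ for a fixed $\zeta>0$, the rate is $(N\log N)^{-\gamma}$, the same as if every subject were labeled. For example, when $p=10$ and $\beta=1$, labeling $N^{1/5}$ well-chosen subjects is as informative about $D^*$, up to a constant factor, as labeling all $N$.

**Remark 4.** Let $\bar D$ be the OMR of a working model. Under the conditions of Gronsbell et al. (2020), half of the labels suffice to estimate $\bar D$ at rate $n^{-1/2}$. The other half may be spent on $D^*$. The excess $\bar D-D^*$ caused by misspecification is then estimated at the rate in Theorem 2.

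**Remark 5.** Lemmas A2, C2 and D2 also settle the corresponding nested simulation problem, in which $E|\mu|$ is estimated from bounded scores and $\mu$ is seen only through those scores. The worst-case number of draws needed for accuracy $\epsilon$ is of order $\epsilon^{-2}\log(1/\epsilon)$ with adaptive allocation. With allocation fixed in advance it is of order $\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon)$.

## 6 Discussion

For the accuracy of a fixed-dimensional working model, stratified sampling improves a constant. For the accuracy of the best attainable rule it changes the rate, and the cost of dimension is paid in unlabeled subjects. The remaining label cost is slightly above the parametric one, and sequential review reduces it by a factor of order $\log\log n$ and no more.

These results concern rates. The constants were chosen to keep the proofs short and would need tuning before use in a chart review study; we report no numerical experiments. The estimator of Section 4 requires $\beta$ to be known. The lower bound $r_n$ also holds over Hölder balls, but the factor $\lambda$ is shown to be sharp only for smoothness measured in $L_2$. Finally, the procedure estimates the accuracy of the Bayes rule without producing that rule.

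## References

Antos, A., Devroye, L. and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.* 21.

Backurs, A., Blum, A. and Gupta, N. (2020). Active local learning. *COLT*.

Blum, A. and Hu, L. (2018). Active tolerant testing. *COLT*.

Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chandrasekaran, K. and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.

*Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* Preprint, arXiv:2612.48663.

Fisch, A., Maynez, J., Hofer, R. A., Dhingra, B., Globerson, A. and Cohen, W. W. (2024). Stratified prediction-powered inference for hybrid language model evaluation. arXiv:2406.04291.

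Fogliato, R., Patil, P., Monfort, M. and Perona, P. (2024). A framework for efficient model evaluation through stratification, sampling, and estimation. arXiv:2406.07320.

Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica* 24.

Giles, M. B. and Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.* 29.

Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2020). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. arXiv:2010.09443.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Ishida, T., Yamane, I., Charoenphakdee, N., Niu, G. and Sugiyama, M. (2023). Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. *ICLR*.

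Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Minsker, S. (2012). Plug-in approach to active learning. *J. Mach. Learn. Res.* 13.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

# Appendix

Constants $c$ and $C$ may change from line to line. For the upper bounds we extend the queues with an infinite sequence of fictitious i.i.d. subjects and ignore the label budget. Reservations are disjoint and depend only on the anchors, so the clusters are then independent, with conditionally i.i.d. scores. The actual procedure agrees with this ideal one unless it runs out of subjects or labels, and we bound the probabilities of those events separately.

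We use Hoeffding's inequality in the following form. The mean $\bar\xi$ of $k$ independent variables in $[-1,1]$ with mean $\mu$ satisfies $P\{\pm(\bar\xi-\mu)\ge t\}\le e^{-kt^2/2}$.

## A Properties of $\widehat A$

The constants in Lemmas A1 and A2 are absolute.

**Lemma A1.** *For $l\ge0$ and $l\ge1$ respectively,*
$$
E\{(|\mu|-\sigma_l\mu)^2\mid\mathbf x_0\}\le C\delta_l^2,\tag{A.1}
$$
$$
E(\Delta_l^2\mid\mathbf x_0)\le C\delta_l^2\big\{I(\delta_l/2<|\mu|<4\delta_l)+e^{-a/8}\big\}.\tag{A.2}
$$

*Proof.* Condition on $\mathbf x_0$ and write $u=|\mu|/\delta_l$. Hoeffding's inequality gives
$$
P(\sigma_l\ne0)\le2e^{-a/8}\ \text{ if }u\le\tfrac12,\qquad P(\sigma_l\ne\operatorname{sgn}\mu)\le e^{-au^2/8}\ \text{ if }u\ge2.\tag{A.3}
$$
The left side of (A.1) is at most $16\delta_l^2$ if $u<2$, and at most $4\delta_l^2u^2e^{-u^2/8}$ otherwise. This proves (A.1).

Since $\bar\xi_l'$ is independent of $(\sigma_{l-1},\sigma_l)$ and has variance at most $\delta_l^2$,
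$$
E\Delta_l^2\le4\delta_l^2(u^2+1)\,P(\sigma_l\ne\sigma_{l-1}).
$$
This suffices when $1/2<u<4$. In the other cases apply (A.3) at levels $l$ and $l-1$. If $u\le1/2$, the probability is at most $4e^{-a/8}$. If $u\ge4$, it is at most $2e^{-au^2/32}\le2e^{-a/4}e^{-u^2/64}$. This proves (A.2). ∎

**Lemma A2.** *With or without screening, $E(\widehat A-E|\mu|)^2\le C4^{-L}$, and a cluster of level $l$ has size at most $Ck_l$. With screening, the expected number of scores observed is at most $CL4^L$.*

*Proof.* We have $E\Delta_l=E\{\mu(\sigma_l-\sigma_{l-1})\}$, so $E\widehat A=E(\mu\sigma_L)$. By (A.1) the bias is at most $C2^{-L}$. Each $\mu$ makes at most three of the indicators in (A.2) nonzero. Hence, without screening,
$$
\operatorname{var}\widehat A\le4^{-L}\sum_{l=1}^L\delta_l^{-2}E\Delta_l^2\le C4^{-L}(3+Le^{-a/8})\le C4^{-L}.\tag{A.4}
$$

For the screened version, define every $W_j$ whether or not its batch is labeled. Given $\mathbf x_0$, the variables $W_1,\dots,W_T,\Delta_l$ are independent. If $f_j$ is the conditional probability that batch $j$ does not pass, then conditionally
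$$
EW_j=1,\qquad EW_j^2=1+f_j,\qquad P(W_j\ne0)=1-f_j/2.
$$
The mean of $\widehat A$ is therefore unchanged, and $E(W^2\mid\mathbf x_0)\le2^T=a$. If $\delta_l/2<|\mu|<4\delta_l$, Hoeffding's inequality gives $f_j\le2e^{-j}$, so that $E(W^2\mid\mathbf x_0)\le C$. Thus (A.4) holds with $Le^{-a/8}$ replaced by $Lae^{-a/8}\le CLe^{-a/16}\le C$.

The size of a cluster is $\{64T(T+1)+2a\}4^l\le Ck_l$. If $|\mu|\notin(\delta_l/8,16\delta_l)$, Hoeffding's inequality gives $1-f_j\le2e^{-j}$. The cluster then survives $j$ batches with probability at most $2^{-j}\prod_{i\ge1}(1+2e^{-i})\le C2^{-j}$. Its expected number of observed scores is at most
$$
C4^l\Big(\sum_{j\ge1} j2^{-j}+a2^{-T}\Big)\le C4^l.
$$
Each $|\mu|$ lies in at most seven of the intervals $(\delta_l/8,16\delta_l)$. Summing over clusters bounds the expected total by $C4^L(L+7a)\le CL4^L$. ∎

*Proof of Theorem 1.* Let $C'$ be a large constant depending on $\alpha$. Take the largest $L$ with $C'aL4^L\le n$ in the single-wave case, or with $C'L4^L\le n$ in the screened case. If there is no such $L$, then $n$ is bounded and the claim holds for $\widehat A=0$ after enlarging $C$. Otherwise $2^{-L}\le Cr_n$. By Lemma A2 and Markov's inequality, the ideal estimator has error above $Cr_n$ with probability at most $\alpha/2$, and exceeds the label budget with probability at most $\alpha/2$.

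There are $M\le4^L\le N/2$ clusters, which reserve $R\le CaL4^L$ subjects in total. Since $a\le32L$, we have $MR\le n^2$ for large $C'$. Consider one anchor together with the $\lceil N/2\rceil$ real subjects in the queues. At most $RS$ of these exchangeable subjects lie in strata that contain at most $R$ of them. Hence the queue of the anchor has fewer than $R$ real members with probability at most $2RS/N$. A union bound over the anchors completes the proof. ∎

*Proof of the upper bound in Corollary 1.* Take nested finite partitions $\mathcal S_N$ that generate the Borel sets and have $o(N)$ strata. By martingale convergence, $A_{\mathcal S_N}(1/2)\to1/2-D^*$. Apply Theorem 1 to $\widehat D=1/2-\widehat A$ and double the constant. The lower bound is proved in Appendix D. ∎

## B The Upper Bound in Theorem 2

**Lemma B1.** *Let $t_1,\dots,t_k\in[-1,1]$ have mean $\bar t$ and mean square $v$. Then*
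$$
\big|H(t_1,\dots,t_k)-|\bar t|\big|\le U^{-1}\Big[1+e^{Jv/2}\min\{1,(U|\bar t|)^{-1}\}\Big].
$$

*Proof.* Changing all signs leaves $H$ unchanged, so assume $\bar t\ge0$. Let $F(u)=\prod_j(1+\mathrm iut_j/k)$. The function $\{1+\mathrm iu\bar t-F(u)\}/u^2$ is a polynomial. On the real line its imaginary part is odd, so its integral over $[-U,U]$ is $\pi H$. Cauchy's theorem, with the arc $\Gamma=\{Ue^{\mathrm i\phi}:0\le\phi\le\pi\}$, gives
$$
\pi H=\pi\bar t-\frac2U+\int_\Gamma\frac{F(u)}{u^2}\,du .
$$
For complex $z$,
$$
|1+z|\le\exp(\operatorname{Re}z+|z|^2/2).\tag{B.1}
$$
Hence $|F(Ue^{\mathrm i\phi})|\le\exp(-U\bar t\sin\phi+Jv/2)$. The result follows from $\int_0^\pi e^{-s\sin\phi}d\phi\le\pi\min(1,1/s)$ for $s\ge0$. ∎

**Lemma B2.** *We have $E(\widetilde A-E|\mu|)^2\le C4^{-L}$. Every cluster has size at most $\bar k=C4^L/J$, and the sizes sum to at most $C4^L(aL+e^J)$. With screening, the expected number of scores observed is at most $C4^L(L+e^J)$.*

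*Proof.* The function $H$ is affine in each argument. Its conditional mean is therefore $H(\mu,\dots,\mu)$, and telescoping gives $E\widetilde A=EH(\mu,\dots,\mu)$. We claim that
$$
\big|H(\mu,\dots,\mu)-|\mu|\big|\le3/U\le3\cdot2^{-L}.
$$
If $\mu^2\le1/J$, this is immediate from Lemma B1. Otherwise it follows from $e^{J/2}/(U|\mu|)\le(e^J/k)^{1/2}\le1$, where we used $k\ge4^L/L\ge e^L$.

Next,
$$
|\Delta_*|\le\big|H(\xi_1',\dots,\xi_k')-|\bar\xi'|\big|+2|\bar\xi'-\mu|+(|\mu|-\sigma_{L'}\mu).
$$
By the choice of $L'$ we have $\delta_{L'}^2<4a/k$. Lemma B1 and (A.1) now give $E\Delta_*^2\le C4^{-L}(e^J+aJ)$. The average of the $\Delta_*$ thus has variance at most $C4^{-L}$, and it uses at most $2k\lceil e^J+aJ\rceil\le C4^L(e^J+a)$ scores. The variances and costs of the levels $l\le L'$ are bounded as in Lemma A2, and their clusters have size at most $Ck$. ∎

**Approximation error.** Let $\eta=2m-1$. By Condition 2 there is a piecewise polynomial $\eta_b$ on the $K$ cells with $\|\eta-\eta_b\|_1\le2Bb^{-\beta}$. Interpolation reproduces $\eta_b$ on each cell, so (2) gives
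$$
|\Lambda\mu-\eta(\mathbf x_0)|\le|\eta-\eta_b|(\mathbf x_0)+\Lambda\sum_{j=1}^qE\{|\eta-\eta_b|(\mathbf x_j)\mid\mathbf x_0\}.
$$
By Condition 1, each $\mathbf x_j$ has conditional density at most $CK$ on the cell of the anchor, and each cell has probability at most $\kappa/K$. Therefore $E|\Lambda\mu-\eta(\mathbf x_0)|\le Cb^{-\beta}\le C2^{-L}$. Since $D^*=(1-E|\eta|)/2$, the ideal estimator satisfies
$$
E(\widehat D-D^*)^2\le C4^{-L}.\tag{B.2}
$$

**Supply of subjects.** Let $c_0=\min\{1,p/(4\beta)\}$. Suppose that
$$
J\le c_0L\qquad\text{and}\qquad N\ge C''\,2^{L/\gamma}/J\tag{B.3}
$$
for a large constant $C''$. Note that $K$ is of order $2^{Lp/\beta}$, so that $\bar kK\le C2^{L/\gamma}/J$.

By Lemma B2 and the first inequality in (B.3), the cluster sizes sum to at most $\bar kK^{1/2}$ for large $L$. In particular there are enough anchors. The total size of the clusters anchored in a given cell, divided by $\bar k$, is a sum of independent variables in $[0,1]$ with mean at most $\kappa K^{-1/2}$. By Chernoff's bound it exceeds $3$ with probability at most $\kappa^3K^{-3/2}$.

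Each of the $qK$ queues has expected real length at least $cN/K\ge6\bar k$. It is therefore shorter than $3\bar k$ with probability at most $e^{-3\bar k/4}$. Hence some queue runs out with probability at most $\kappa^3K^{-1/2}+qKe^{-3\bar k/4}$, which tends to zero as $L\to\infty$.

**Tuning.** Let $\epsilon_*=r_n+(N\lambda)^{-\gamma}$. For a large constant $C_1$, choose $L$ and $J$ by
$$
C_1\epsilon_*\le2^{-L}<2C_1\epsilon_*,\qquad J=\max(1,c_0\gamma\lambda).
$$
For large $n$, uniformly in $N\ge n$, we have $n^{-1/2}\le\epsilon_*\le2n^{-\gamma}$ and $\lambda\le\log n$. Hence $\gamma\log n\le L\le\log n$ and $J\le c_0L$. Also $2^{L/\gamma}/J\le C_1^{-1/\gamma}N/(c_0\gamma)$. So (B.3) holds if $C_1$ is large.

It remains to count the labels. Since $4^L\le C_1^{-2}r_n^{-2}$, the term $aL4^L$ in the single-wave case and the term $L4^L$ in the screened case are at most $CC_1^{-2}n$. Put $w=nN^{-2\gamma}$. As $c_0\gamma\le1/2$, we have $e^J\le e(e+w)^{1/2}$. If $w\le1$, then $4^Le^J\le C4^L$. If $w>1$, then
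$$
4^Le^J\le C_1^{-2}(N\lambda)^{2\gamma}e^J\le C_1^{-2}\,n\,\frac{e(e+w)^{1/2}\log(e+w)}{w}\le CC_1^{-2}n .
$$
Each score costs $q$ labels. For large $C_1$, the single-wave procedure therefore uses at most $n$ labels, and the screened procedure exceeds $n$ with probability at most $\alpha/3$. Together with (B.2) and the supply bound, this gives $P(|\widehat D-D^*|>C\epsilon_*)\le\alpha$. ∎

## C Reduction of the Lower Bounds to Coin Tossing

Let $\pi_0$ and $\pi_1$ be finitely supported distributions on $[-1/2,1/2]$. Suppose that each has mass at least $1/4$ at zero and second moment at most $v^2$, where $v$ is small. Put
$$
\Omega=\Big|\int|\mu|\,d(\pi_1-\pi_0)\Big|.
$$

Let the covariates be uniform. Divide $[0,1]^p$ into $K=b^p$ cells, now with $b=\lfloor(c_1/v)^{1/\beta}\rfloor$ for a small constant $c_1$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^p$, and let $\psi_s$ be its rescaled copy on cell $s$. Under hypothesis $j\in\{0,1\}$, draw $\mu_1,\dots,\mu_K$ independently from $\pi_j$ and set
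$$
2m-1=\eta=\sum_s\mu_s\psi_s,\qquad\text{so that}\qquad D^*=\frac12-\frac{\|\psi\|_1}{2K}\sum_s|\mu_s|.
$$

Attach to cell $s$ a coin whose tosses are i.i.d. signs with mean $\mu_s$. When a subject at $\mathbf x$ in cell $s$ is labeled, toss this coin once. Let $2y-1$ equal the toss with probability $\psi_s(\mathbf x)$, and an independent fair sign otherwise. The labels then have the correct law.

Any procedure thus becomes a rule for making at most $n$ tosses. Its *transcript* consists of these tosses and of $\omega$, which collects the covariates and all auxiliary randomness. Let $\mathbb P_j$ be the law of the transcript under hypothesis $j$, and let $\tau_s$ be the number of tosses of coin $s$.

**Lemma C1.** *Suppose that $K\Omega^2\ge1600v^2$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$. Then*
$$
P(|\widehat D-D^*|>\|\psi\|_1\Omega/8)>1/3
$$
*for one of the finitely many distributions above that satisfy Conditions 1 and 2.*

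*Proof.* Let $\bar v^2=K^{-1}\sum_s\mu_s^2$. Then $\|\eta\|_2\le\bar v$, and every derivative of $\eta$ of order $d+1$ has $L_2$ norm at most $C\bar vb^{d+1}$. By the Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4), on a cube of side $h$ a smooth function is within $L_2$ distance $Ch^{d+1}\|\nabla^{d+1}\eta\|_2$ of a polynomial of degree at most $d$, the norm being taken over that cube. The approximation error on a grid of side $1/b'$ is therefore at most
$$
C\bar v\min\{1,(b/b')^{d+1}\}\le C\bar v(b/b')^\beta.
$$
For small $c_1$, Condition 2 holds whenever $\bar v\le10v$. This event has probability at least $0.99$.

By Chebyshev's inequality, $K^{-1}\sum_s|\mu_s|$ differs from its mean by less than $\Omega/4$ with probability at least $0.99$. Suppose the conclusion fails. Then choosing the hypothesis whose mean of $D^*$ is closer to $\widehat D$ errs with probability at most $1/3+0.02$ under each hypothesis. But the two error probabilities sum to at least $1-\mathrm{TV}\ge3/4$, a contradiction. ∎

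For one coin with tosses $\xi_1,\xi_2,\dots$, write
$$
X_t=\sum_{i\le t}\xi_i,\qquad Z_t(z)=\prod_{i\le t}(1+z\xi_i),\qquad V_t^j=\int Z_t(\mu)\,d\pi_j(\mu).
$$
Let $E_\circ$ denote expectation under fair tosses. Under that law $V^j$ is a martingale with mean one, and $V_t^j\ge1/4$. For a bounded stopping time $\tau$, put
$$
\mathcal I(\tau)=E_\circ\frac{(V_\tau^1-V_\tau^0)^2}{V_\tau^0}.
$$

Fix $\omega$ and the entire toss sequences of all coins other than $s$. Whether the procedure ever requests toss $t+1$ of coin $s$ is then determined by its first $t$ tosses. Thus $\tau_s$ is a stopping time for coin $s$. For a single-wave design it is a constant.

**Lemma C2.** *If $\mathcal I(\tau)\le\iota\,E_\circ\tau$ for all stopping times arising in this way, then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\iota n$.*

*Proof.* The sampling rule cancels from the likelihood ratio of the transcript, which equals $\prod_sV^1_{s,\tau_s}/V^0_{s,\tau_s}$. Under hypothesis 1, coin $s$ is independent of $\omega$ and of the other coins. Condition on these and write $\tau=\tau_s$. The conditional mean of the logarithm of the $s$th factor is
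$$
E_\circ\{V_\tau^1\log(V_\tau^1/V_\tau^0)\}\le E_\circ\{(V_\tau^1)^2/V_\tau^0\}-1=\mathcal I(\tau)\le4\iota\,E_\circ(V_\tau^1\tau).
$$
The last expectation is the conditional mean of $\tau_s$ under hypothesis 1. Take expectations, sum over $s$ and use $\sum_s\tau_s\le n$. ∎

## D The Lower Bound $r_n$

For $l\ge1$, let $Y_t^l=\{Z_t(\delta_l)+Z_t(-\delta_l)\}/2$, and let $G(z)=(z-1)^2/(1+z)$. Each term in the next lemma is easily bounded by $CE_\circ\tau$. The lemma says that their sum obeys the same bound.

**Lemma D1.** *For every bounded stopping time $\tau$,*
$$
\sum_{l\ge1}\delta_l^{-2}E_\circ G(Y_\tau^l)\le CE_\circ\tau .
$$

*Proof.* Let $\vartheta_l=\operatorname{artanh}\delta_l\in[\delta_l,2\delta_l]$. Then
$$
Y_t^l=(1-\delta_l^2)^{t/2}\cosh(\vartheta_lX_t),\qquad Y_{t+1}^l=Y_t^l\{1+\delta_l\tanh(\vartheta_lX_t)\,\xi_{t+1}\}.
$$
We have $G''(z)=8/(1+z)^3$, $Y_{t+1}^l\ge Y_t^l/2$ and $z^2/(1+z)^3\le\min(z,1/z)$. By Taylor's theorem, the conditional mean of $G(Y_{t+1}^l)-G(Y_t^l)$ is at most $32\delta_l^2Q_{l,t}$, where
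$$
Q_{l,t}=\tanh^2(\vartheta_lX_t)\min(Y_t^l,1/Y_t^l).
$$
Since $G(1)=0$, it suffices to show that $\sum_lQ_{l,t}\le C$ on every path.

Put $u_l=\delta_l|X_t|$. The terms with $u_l\le1$ are at most $4u_l^2$, and so have a bounded sum. For the terms with $u_l>1$, use
$$
u_l-\log2-t\delta_l^2\le\log Y_t^l\le2u_l-t\delta_l^2/2 .
$$
If $t\delta_l^2\le u_l/2$, then $Q_{l,t}\le2e^{-u_l/2}$. If $t\delta_l^2\ge6u_l$, then $Q_{l,t}\le e^{-u_l}$. These terms have a bounded sum because the $u_l$ form a geometric sequence. The remaining indices satisfy $|X_t|/2<t\delta_l<6|X_t|$. There are at most four of them, and each contributes at most one. ∎

Let $\mathcal L$ be a set of $L\ge2$ positive integers with $\delta_l\ge2\epsilon$ for all $l\in\mathcal L$. Let $\nu_l$ be uniform on $\{\pm\delta_l\}$, and let $\nu_\circ$ be the point mass at zero. Define
$$
\pi_0=\frac1{2L}\sum_{l\in\mathcal L}(\nu_\circ+\nu_l),\qquad \pi_1=\pi_0+\frac\epsilon{2L}\sum_{l\in\mathcal L}\delta_l^{-1}(\nu_l-\nu_\circ).
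$$
Both are probability distributions with mass at least $1/4$ at zero, and $\Omega=\epsilon/2$.

**Lemma D2.** *For these distributions, $\mathcal I(\tau)\le C\epsilon^2E_\circ\tau/L$ for every bounded stopping time $\tau$. For every constant $k$, $\mathcal I(k)\le C\epsilon^2k/(L\log L)$.*

*Proof.* With sums over $l\in\mathcal L$,
$$
V^0=\frac1{2L}\sum_l(1+Y^l),\qquad V^1-V^0=\frac\epsilon{2L}\sum_l\delta_l^{-1}(Y^l-1).
$$
The Cauchy–Schwarz inequality gives
$$
\frac{(V^1-V^0)^2}{V^0}\le\frac{\epsilon^2}{2L}\sum_l\delta_l^{-2}G(Y^l),
$$
and the first claim follows from Lemma D1.

For the second claim, let $k\ge1$ and $w_l=k\delta_l^2$. Since $V^0\ge(L+Y^l)/(2L)$ for each $l$, Minkowski's inequality gives
$$
\mathcal I(k)^{1/2}\le\epsilon\Big(\frac k{2L}\Big)^{1/2}\sum_l\Big(\frac{e_l}{w_l}\Big)^{1/2},\qquad e_l=E_\circ\frac{(Y_k^l-1)^2}{L+Y_k^l}.
$$
We have $e_l\le E_\circ(1+Y_k^l)=2$. Also
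$$
E_\circ(Y_k^l)^2=\tfrac12\{(1+\delta_l^2)^k+(1-\delta_l^2)^k\}\le\cosh w_l,
$$
so that $e_l\le w_l^2e^{w_l}/L$. Use the first bound when $w_l>\frac12\log L$ and the second otherwise. The two resulting geometric sums are at most $C(\log L)^{-1/2}$ and $C(\log L)^{1/2}L^{-1/4}$. The latter is also at most $C(\log L)^{-1/2}$. ∎

Now take $\epsilon=c\,r_n$, $v=n^{-\gamma}$ and $\mathcal L=\{l:2\epsilon\le\delta_l\le v\}$. Since $\gamma<1/2$, we have $L\sim(1/2-\gamma)\log_2n$. Lemmas C2 and D2 give $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cc^2$ in both classes of designs. By Pinsker's inequality, $\mathrm{TV}\le1/4$ if $c$ is small. Moreover $v^2/K\le Cv^{1/\gamma}=C/n=o(\Omega^2)$. Lemma C1 therefore gives $\mathcal R(n,N)\ge c'r_n$ for all large $n$ and all $N\ge n$.

The finite family of distributions used here does not depend on $N$. For any sequence of procedures, one member of the family thus has error probability above $1/3$ for infinitely many $N$. This proves the lower bound in Corollary 1. ∎

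## E The Lower Bound $(N\lambda)^{-\gamma}$ and Theorem 3

**Lemma E1.** *For every integer $J\ge1$ and every $\epsilon>0$, there are distributions $\pi_0,\pi_1$ on $\{j\epsilon:|j|\le J\}$ with the following properties. Their moments of orders up to $J$ agree. Each has mass at least $1/2$ at zero and second moment at most $C\epsilon^2$. Their separation satisfies $\Omega\ge c\epsilon$. The constants are absolute.*

*Proof.* Let $\chi(z)=(z-1/2)_+^5$, and let
$$
\chi_J(z)=\sum_{i=0}^J\chi(i/J)\binom Jiz^i(1-z)^{J-i}
$$
be its Bernstein polynomial. Write
$$
F(w)=\chi_J\{\sin^2(w/2)\}=\sum_{|j|\le J}a_je^{\mathrm ijw},
$$
where the $a_j=a_{-j}$ are real.

On $[0,1]$, each derivative of $\chi_J$ of order at most four is bounded by the supremum of the corresponding derivative of $\chi$. Hence $F$ and $F^{(4)}$ are bounded uniformly in $J$, and $|a_j|\le C/(1+j^4)$. Only terms with $i>J/2$ occur in $\chi_J$, so $F$ has a zero of order greater than $J$ at the origin. Thus $\sum_ja_jj^i=0$ for $0\le i\le J$.

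By Fejér's identity, $|j|=(2\pi)^{-1}\int_{-\pi}^\pi(1-\cos jw)/(1-\cos w)\,dw$. By Jensen's inequality, $\chi_J\ge\chi$. Therefore
$$
-\sum_ja_j|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{F(w)}{1-\cos w}\,dw\ge\frac1{4\pi}\int_{-\pi}^\pi\chi\{\sin^2(w/2)\}\,dw>0.
$$
Take an absolute constant $C_0\ge\sum_j|a_j|$. Let $\pi_0$ and $\pi_1$ place masses $a_j^+/C_0$ and $a_j^-/C_0$ at $j\epsilon$, respectively, and put their remaining masses, which are equal, at zero. ∎

**Lemma E2.** *Use the distributions of Lemma E1, with $\epsilon\le1/256$ and $J\epsilon\le1/2$. Let $k\le1/(32J\epsilon^2)$. Suppose that under each hypothesis a sequential procedure has $\max_s\tau_s\le k$ with probability at least $0.99$. Then*
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.02+C(n\epsilon^2J^2e^{-J})^{1/2}+Cn\epsilon^2e^{-J/256}.
$$

*Proof.* Put $h=1/(16\epsilon)\ge16$. Halt the procedure as soon as some coin has $|X_t|\ge h$, or is about to be tossed more than $k$ times. We first bound the information in the halted transcript, and then the probability of halting.

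The increment of the martingale $V^1-V^0$ at toss $t+1$ is $\xi_{t+1}\int\mu Z_t(\mu)\,d(\pi_1-\pi_0)$. The signed measure $\pi_1-\pi_0$ has total mass at most one in absolute value, is supported on $[-J\epsilon,J\epsilon]$, and annihilates polynomials of degree at most $J$. Cauchy's bounds on the Taylor coefficients of $zZ_t(z)$, together with (B.1), give
$$
\Big|\int\mu Z_t(\mu)\,d(\pi_1-\pi_0)\Big|\le2^{-J}\max_{|z|=2J\epsilon}|zZ_t(z)|\le2J\epsilon\,2^{-J}\exp(2J\epsilon|X_t|+2tJ^2\epsilon^2).
$$
Before halting, the exponent is at most $3J/16$, so this bound is at most $2J\epsilon e^{-J/2}$. Since $V^0\ge1/4$, we obtain $\mathcal I(\tau)\le16J^2\epsilon^2e^{-J}E_\circ\tau$. Lemma C2 and Pinsker's inequality bound the total variation distance between the halted transcripts by $C(n\epsilon^2J^2e^{-J})^{1/2}$.

Next, under either hypothesis, condition on $\mu_s$, on $\omega$ and on the other coins. Let $\tau_s$ refer to the halted procedure, and put $\widetilde X_t=X_t-t\mu_s$. Since $k|\mu_s|\le h/2$, coin $s$ can reach $|X_t|\ge h$ only if $|\widetilde X_t|\ge h/2$ for some $t\le\tau_s$.

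Let $\rho$ be the first time at which $|\widetilde X_t|\ge h/8$. Optional stopping gives $E\widetilde X_{\rho\wedge\tau_s}^2\le E\tau_s$, so that $P(\rho\le\tau_s)\le64E\tau_s/h^2$. At time $\rho$ we have $|\widetilde X_\rho|\le h/8+2\le h/4$. By the strong Markov property and the maximal form of Hoeffding's inequality, the walk then moves a further distance $h/4$ within $k$ tosses with probability at most
$$
2e^{-h^2/(32k)}\le2e^{-J/256}.
$$
Taking expectations and summing over $s$ shows that the first reason for halting occurs with probability at most $Cn\epsilon^2e^{-J/256}$. The second occurs with probability at most $0.01$. Adding the halting probabilities under the two hypotheses proves the lemma. ∎

*Completion of the proof of Theorem 2.* Take
$$
J=\lceil C_2\lambda\rceil,\qquad \epsilon=c_2(N\lambda)^{-\gamma},\qquad k=2N/K,
$$
with $c_2\le1$, and let $v=C\epsilon$ be as in Lemma E1. Then $n\epsilon^2\le e^\lambda$ and $\lambda\ge1$. We may thus fix $C_2$ so large that the bound in Lemma E2 is at most $1/4$. Since $K$ is of order $\epsilon^{-p/\beta}$,
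$$
kJ\epsilon^2\le CC_2N\lambda\epsilon^{1/\gamma}=CC_2c_2^{1/\gamma}\le1/32
$$
for small $c_2$.

The remaining requirements hold for large $N$, uniformly in $n\le N$. Indeed $\lambda\le\log(e+N)$, so $J\epsilon\to0$, while $K$ and $N/K$ both grow at least as fast as a power of $N$. Hence $K\Omega^2\ge1600v^2$. By Chernoff's bound, with probability tending to one every cell contains at most $k$ subjects, in which case no design can toss any coin more than $k$ times.

Lemmas E2 and C1 now give $\mathcal R(n,N)\ge c(N\lambda)^{-\gamma}$ for sequential designs, and hence also for single-wave designs. Together with Appendices B and D, this proves Theorem 2. ∎

*Proof of Theorem 3.* Let $\rho_{\min}$ be the smallest volume of a stratum. Condition on all stratum memberships and on the labeled set. The covariates of the labeled subjects are then independent, with densities at most $1/\rho_{\min}$. The number of labels in a given cell is therefore stochastically dominated by a binomial variable with mean $n/(K\rho_{\min})$.

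Repeat the preceding argument with $N$ replaced by $n$ in the definitions of $\lambda$ and $\epsilon$, and with $k=2n/(K\rho_{\min})$. Since $\log(e+n^{1-2\gamma})$ is of order $\log n$, the resulting lower bound is $c(n\log n)^{-\gamma}$. ∎
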